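\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\H{\mathbf{H}}
\def\HN{\mathbf{H}^{(N)}}
\def\one{\mathbf{1}}

\begin{document}

\title{A first-moment proof of the limit theorem for selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A selector is a continuous function $H\colon\R^n\to\R$ whose value is always one of its arguments. Durango, Fern\'andez, Fern\'andez and Gonz\'alez proved that, if $H$ is not a projection, iterating $H$ on independent copies of a real random variable $X$ gives convergence in distribution to a quantile of $X$ (possibly two-valued or infinite), at a level $\omega_H\in[0,1]$ that depends only on $H$. We give a short, self-contained proof. Its main step uses one telescoping sum and the fact that $0$ and $1$ are the extreme points of $[0,1]$.
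\end{abstract}

\maketitle

\section{Introduction}

Following \cite{DFFG}, we call $H\colon\R^n\to\R$ a \textbf{selector} if it is continuous and
$$
H(x)\in\{x_1,\dots,x_n\}\quad\text{for every } x=(x_1,\dots,x_n)\in\R^n.
$$
The median of three numbers is one example, and the \textit{projections} $x\mapsto x_j$ are the trivial ones. Given a real random variable $X$, write $\H(X)$ for the value of $H$ at $n$ independent copies of $X$, and put $\H^{(0)}(X)=X$ and $\HN(X)=\H(\H^{(N-1)}(X))$.

The main theorem of Durango, Fern\'andez, Fern\'andez and Gonz\'alez \cite[Theorem~7.1]{DFFG} attaches to every selector other than a projection a level $\omega_H\in[0,1]$ such that, whatever the law of $X$, the variables $\HN(X)$ converge in distribution to the $\omega_H$-quantile of $X$, as defined below. We prove it again, in the same generality, as Theorem~\ref{thm:main}.

\smallskip

The operator $\H$ acts on distribution functions by composition with a polynomial $h$, which is the mean of a monotone Boolean function of independent biased bits. The difficulty is to show that $h$ meets the diagonal at most once in $(0,1)$, and then from below. This fact goes back to Moore and Shannon \cite{MS} for relay networks, and to Birnbaum, Esary and Saunders \cite{BES} in general; recent proofs appear in \cite{ABMT} and \cite{Mo}. The usual route has three stages: prove a lower bound for $h'$, settle its cases of equality, and pass from the slope at the fixed points to the sign of $h(q)-q$.

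Here one observation replaces the three stages. If $p\in(0,1)$ is a fixed point of $h$, a standard telescoping sum writes the Boolean function as an affine combination of $p$ and the input bits, in which the bits have nonnegative weights. The result is $0$ or $1$, so the weight of $p$ cannot be positive. Taking expectations then gives the sign of $h(q)-q$ for all $q$ at once.

\medskip

Section~\ref{sec:median} shows the idea on the median of three. Section~\ref{sec:modules} passes from selectors to Boolean functions, Section~\ref{sec:fixed} contains the main step, and Section~\ref{sec:limit} deduces the limit theorem. These sections use no result from \cite{DFFG} or from the other references. Section~\ref{sec:comparison} compares the argument with earlier ones.

\subsection{Notation and preliminaries}

\subsubsection*{Quantiles} We keep the conventions of \cite{DFFG}. Let $F_X(t)=\P(X\le t)$. For $0<\eta<1$, put
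$$
a_X(\eta)=\inf\{t: F_X(t)\ge\eta\},\qquad z_X(\eta)=\inf\{t: F_X(t)>\eta\}.
$$
The \textit{quantile} $Q_X(\eta)$ is a random variable with law $\eta\,\delta_{a_X(\eta)}+(1-\eta)\,\delta_{z_X(\eta)}$. The extreme quantiles are the constants
$$
Q_X(0)=\inf\{t:F_X(t)>0\},\qquad Q_X(1)=\sup\{t:F_X(t)<1\}.
$$
These two may be infinite, and convergence in distribution is then understood in $[-\infty,+\infty]$. In all cases, to prove convergence in distribution it is enough to prove convergence of the distribution functions at all but finitely many real $t$.

\subsubsection*{The Boolean cube} We order $\B^n=\{0,1\}^n$ coordinatewise. A function $f\colon\B^n\to\{0,1\}$ is \textit{monotone} if $b\le c$ implies $f(b)\le f(c)$. We write $\E_q$ for expectation when the coordinates $b_1,\dots,b_n$ are independent and equal to $1$ with probability $q$. For any $u\colon\B^n\to\R$, the mean $\E_q(u)$ is a polynomial in $q$. If $u\ge0$ and $u\not\equiv0$, this polynomial is positive on $(0,1)$.

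\section{Betting on the median of three}\label{sec:median}

This section is only an illustration. The median of three numbers is at most $t$ when a majority of them are. The majority $f(b)$ of three bits satisfies
$$
f(b)-\tfrac12=\tfrac12\,\big(b_1-\tfrac12\big)+\tfrac12\,\big(b_2-\tfrac12\big)+\one_{\{b_1\ne b_2\}}\,\big(b_3-\tfrac12\big).
$$
Think of a gambler who starts with fortune $1/2$ and, before the $j$th toss of a coin, may buy tickets that cost $1/2$ and pay $b_j$. She buys half a ticket on each of the first two tosses, and a whole ticket on the third if the first two disagree. Her final fortune is $f(b)$.

However the coins fall, she buys \textit{at least one ticket in total}, and sometimes more. If the coin has bias $q$, each ticket gains $q-1/2$ on average, so
$$
\E_q(f)-\tfrac12=\big(q-\tfrac12\big)\big(1+2q(1-q)\big).
$$
Thus the map $q\mapsto\E_q(f)$ pushes points away from $1/2$. We shall see that the same accounting works at any interior fixed point, for every selector other than a projection.

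\section{Selectors and their modules}\label{sec:modules}

For $x\in\R^n$ and $t\in\R$, write $[x\le t]=(\one_{\{x_1\le t\}},\dots,\one_{\{x_n\le t\}})\in\B^n$. The next lemma is a shortened form of the connectedness argument in \cite[Lemma~4.2]{DFFG}. In signal processing, identities like \eqref{eq:threshold} are called threshold decompositions \cite{WCG}.

\begin{lemma}\label{lem:threshold}
For every selector $H$ there is a monotone $f\colon\B^n\to\{0,1\}$ such that
\begin{equation}\label{eq:threshold}
\one_{\{H(x)\le t\}}=f([x\le t])\quad\text{for all $x\in\R^n$ and $t\in\R$.}
\end{equation}
If $H$ is not a projection, neither is $f$.
\end{lemma}

\begin{proof}
Given $b\in\B^n$, consider the pairs $(x,t)$ with $x_j<t$ whenever $b_j=1$, and $x_j>t$ whenever $b_j=0$. They form a nonempty convex set, on which the continuous function $H(x)-t$ has no zero, and hence has constant sign. Put $f(b)=1$ if this sign is negative, and $f(b)=0$ otherwise. Then \eqref{eq:threshold} holds for $t\notin\{x_1,\dots,x_n\}$. Both sides are right-continuous in $t$, so it holds for every $t$.

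If $b\le c$, apply \eqref{eq:threshold} to $x=-b-c$ to get
$$
f(b)=\one_{\{H(x)\le-2\}}\le\one_{\{H(x)\le-1\}}=f(c).
$$
Finally, if $f(b)=b_j$ for all $b$, then $H(x)\le t$ is equivalent to $x_j\le t$, so $H(x)=x_j$.
\end{proof}

The polynomial $h(q)=\E_q(f)$ is the \textbf{module} of $H$. It maps $[0,1]$ into itself. It fixes $0$ and $1$, because \eqref{eq:threshold} at $x=0$ gives $f(0,\dots,0)=0$ and $f(1,\dots,1)=1$. Evaluating \eqref{eq:threshold} at independent copies of $X$ and taking expectations, we get $F_{\H(X)}=h\circ F_X$. Therefore
\begin{equation}\label{eq:iterate}
F_{\HN(X)}=h^{(N)}\circ F_X,
\end{equation}
where $h^{(N)}$ is the $N$th iterate of $h$.

\section{Fixed points and iteration of modules}\label{sec:fixed}

Here is the main step.

\begin{lemma}\label{lem:key}
Let $f\colon\B^n\to\{0,1\}$ be monotone and not a projection, and let $h(q)=\E_q(f)$. If $h(p)=p$ for some $p\in(0,1)$, then
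$$
h(q)-q=(q-p)\,R(q),
$$
where $R$ is a polynomial that is positive on $(0,1)$.
\end{lemma}

\begin{proof}
As $0<\E_p(f)<1$, the function $f$ is not constant. Number the coordinates so that it depends on the first one. Let $M_j=\E_p(f\mid b_1,\dots,b_j)$, so that $M_0=p$ and $M_n=f$. Since $b_j$ takes only two values, we can write
$$
M_j=C_j+D_j\,b_j,
$$
where $C_j$ and $D_j$ are functions of $b_1,\dots,b_{j-1}$. The slope $D_j$ is the average, over the later bits, of the change in $f$ when $b_j$ goes from $0$ to $1$. Hence $D_j\ge0$, and $D_1$ is a positive constant.

Averaging over $b_j$ gives $M_{j-1}=C_j+D_j\,p$, so $M_j-M_{j-1}=D_j(b_j-p)$. Summing over $j$, and putting $W=D_1+\dots+D_n$, we obtain
\begin{equation}\label{eq:affine}
f(b)=\big(1-W(b)\big)\,p+\sum_{j=1}^n D_j(b)\,b_j\quad\text{for every $b\in\B^n$.}
\end{equation}

Suppose that $W(b)\le1$. Then \eqref{eq:affine} expresses $f(b)$, an endpoint of $[0,1]$, as a convex combination of the points $p,b_1,\dots,b_n$ of $[0,1]$. Every point with positive weight must therefore equal $f(b)$. As $p$ is not an endpoint, $W(b)=1$; as $D_1>0$, also $b_1=f(b)$. Thus $W\ge1$ everywhere, and $W(b)>1$ whenever $f(b)\ne b_1$. Such a $b$ exists, because $f$ is not a projection. So $R(q)=\E_q(W-1)$ is positive on $(0,1)$.

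Now apply $\E_q$ to \eqref{eq:affine}. Since $D_j$ depends only on the bits before $b_j$, we have $\E_q(D_jb_j)=q\,\E_q(D_j)$, and so
\begin{equation*}
h(q)=-R(q)\,p+\big(1+R(q)\big)\,q=q+(q-p)\,R(q).\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:iteration}
Let $h$ be the module of a selector $H$ that is not a projection. Then $h$ has a fixed point $\omega\in[0,1]$ such that
\begin{equation}\label{eq:sign}
h(q)-q\ \text{ has the sign of }\ q-\omega\quad\text{for all $q\in(0,1)$.}
\end{equation}
For $q\in[0,1]$, we have
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}h^{(N)}(q)=
\begin{cases}
0,&\text{if } q<\omega,\\
\omega,&\text{if } q=\omega,\\
1,&\text{if } q>\omega.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
If $h$ has a fixed point in $(0,1)$, call it $\omega$ and apply Lemma~\ref{lem:key}. Otherwise $h(q)-q$ has constant sign on $(0,1)$; take $\omega=0$ if it is positive, and $\omega=1$ if it is negative. This gives \eqref{eq:sign}.

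On $[0,\omega)$ we have $0\le h(q)\le q$. An orbit that starts there is thus nonincreasing, and converges to a fixed point in $[0,\omega)$, which can only be $0$. In the same way, an orbit that starts in $(\omega,1]$ converges to $1$.
\end{proof}

Property \eqref{eq:sign} determines $\omega$. As in \cite{DFFG}, we call it the \textbf{Sperner point} of $H$ and denote it by $\omega_H$.

\section{The limit theorem}\label{sec:limit}

\begin{theorem}[{\cite[Theorem~7.1]{DFFG}}]\label{thm:main}
Let $H$ be a selector that is not a projection. For every real random variable $X$,
$$
\HN(X)\xrightarrow{\ \mathrm d\ }Q_X(\omega_H)\quad\text{as $N\to\infty$},
$$
the convergence being in $[-\infty,+\infty]$ if the limit is infinite. No other point of $[0,1]$ has this property for every $X$.
\end{theorem}

\begin{proof}
Write $\omega=\omega_H$. By \eqref{eq:iterate} and \eqref{eq:limit}, the probability $\P(\HN(X)\le t)$ tends to $0$, $\omega$ or $1$ according as $F_X(t)$ is less than, equal to or greater than $\omega$.

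If $0<\omega<1$, the limit is therefore $0$ for $t<a_X(\omega)$, it is $\omega$ for $a_X(\omega)<t<z_X(\omega)$, and it is $1$ for $t>z_X(\omega)$. If $\omega$ is $0$ or $1$, the limit is $0$ for $t<Q_X(\omega)$ and $1$ for $t>Q_X(\omega)$. In each case it equals $\P(Q_X(\omega)\le t)$ for all but at most two real $t$, which proves the convergence.

For uniqueness, take $X$ uniform on $[0,1]$; then $Q_X(\eta)=\eta$ for all $\eta\in[0,1]$.
\end{proof}

\subsection{Location of the Sperner point}

The proof of the limit theorem is complete. For the record, we also recover the description of $\omega_H$ given in \cite[Section~6]{DFFG}, which is phrased in terms of families of sets.

Let $\mathcal S$ consist of the minimal sets $A\subset\{1,\dots,n\}$ such that $f$ vanishes at the point whose zero coordinates are those in $A$. This is a nonempty \textit{Sperner family}: its members are nonempty, and none contains another. By Lemma~\ref{lem:threshold}, $H(x)>t$ exactly when $\{j:x_j>t\}$ contains a member of $\mathcal S$. Hence
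$$
H(x)=\max_{A\in\mathcal S}\,\min_{j\in A}x_j,
$$
which is the representation of \cite[Theorem~4.9]{DFFG}.

\begin{lemma}
Let $H$ be a selector that is not a projection. If the members of $\mathcal S$ have a common element, then $\omega_H=0$. If $\mathcal S$ contains a singleton, then $\omega_H=1$. In all other cases $\omega_H$ is the only fixed point of $h$ in $(0,1)$, and $h'(\omega_H)>1$.
\end{lemma}

\begin{proof}
If $j$ lies in every member of $\mathcal S$, then $f(b)\ge b_j$ for all $b$. As $f$ is not a projection, $h(q)-q=\E_q(f-b_j)>0$ on $(0,1)$, and $\omega_H=0$. If $\{j\}\in\mathcal S$, then $f(b)\le b_j$ for all $b$, and likewise $\omega_H=1$.

Otherwise $f=0$ at the points with at most one coordinate equal to $1$, and $f=1$ at those with at most one coordinate equal to $0$. So $h(q)=O(q^2)$ near $0$ and $1-h(q)=O((1-q)^2)$ near $1$. By \eqref{eq:sign}, $\omega_H$ lies in $(0,1)$ and is the only fixed point there. Lemma~\ref{lem:key} gives $h'(\omega_H)=1+R(\omega_H)>1$.
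\end{proof}

\section{Comparison with earlier proofs}\label{sec:comparison}

The crossing property \eqref{eq:sign} is classical. Most proofs derive it from the Moore--Shannon inequality
\begin{equation}\label{eq:MS}
q(1-q)\,h'(q)>h(q)\big(1-h(q)\big),\qquad 0<q<1,
\end{equation}
which holds when $f$ is monotone and is neither constant nor a projection. In \cite{MS} and in \cite[Section~5]{DFFG}, the inequality is proved by induction on the number of variables, and the cases of equality are followed through the induction. In reliability theory it is also obtained from a covariance formula for $h'$ and the nonnegative correlation of the increasing functions $f$ and $b_1+\dots+b_n-f$; see \cite{EP} and \cite{BP}. Mossel \cite[Section~2]{Mo} combines the Margulis--Russo formula with the Poincar\'e inequality on the cube, whose cases of equality come from the Fourier expansion.

There are two related routes. Alves, Baldasso, Moreira and Teixeira \cite[Theorems~3.1 and~11.1]{ABMT} bound $h'$ at a fixed point using the decision tree inequality of \cite{OSSS}; their Remark~7 records a shorter version, communicated by Shlosman, Peres and Gan. One can also use the inequality $h(q^r)\le h(q)^r$ for $r\ge1$, which is proved by induction on $n$ and convexity (see \cite{BP}). Its differential form is the isoperimetric inequality quoted in \cite[Section~6.1]{DFFG}, and strictness again needs its own argument.

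\smallskip

The decomposition \eqref{eq:affine} is itself standard. The sequence $(M_j)$ is the Doob martingale of $f$. Its reading as a betting strategy belongs to the tradition of Dubins and Savage \cite{DS}, and following the bias of a Boolean function one bit at a time is familiar from work on imperfect random sources \cite{SV}. The argument closest to ours is the martingale proof of the Poincar\'e (Efron--Stein) inequality, as in \cite[Chapter~3]{BLM}. At a fixed point $p$, it uses the orthogonality of the increments to compute the variance of $f$, and yields
$$
h'(p)=\sum_j\E_p(D_j)\ge\sum_j\E_p(D_j^2)=\frac{\operatorname{Var}_p(f)}{p(1-p)}=1.
$$
This says that $W\ge1$ \textit{on average, for the single bias $p$}. It remains to exclude equality and to pass from $h'(p)$ to the other values of $q$.

What we add, and have not seen in earlier treatments, is that $W\ge1$ holds \textit{at every point of the cube}, because $f(b)$ is an extreme point of $[0,1]$. The same observation gives strictness, and a pointwise bound can be averaged with any bias $q$. For this reason the proof of Theorem~\ref{thm:main} needs no derivative, no second moment or correlation inequality, and no induction on the dimension. The argument does not give \eqref{eq:MS} away from the fixed point, but the limit theorem does not require it.

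\end{document}
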